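# Real-time Streaming Lower Bounds for Instance-sensitive Bandit Exploration: The Exact Error Exponent of a Fixed Arm Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

Assadi and Wang [NeurIPS 2022] gave a single-pass algorithm that finds the best of $n$ arms with a memory of one arm. It assumes a random arrival order and knowledge of the gap $\Delta_{[2]}$ and the instance complexity $\mathbf H_2$. At constant confidence, and apart from an additive term, it makes $O(\mathbf H_2/n)$ pulls per arrival *on average*. We determine how far this guarantee can be strengthened to a bound on *every* arrival, which is needed when the stream cannot be paused.

We keep the random order, take rewards in $[0,1]$, give the algorithm $n$ and $\mathbf H_2$, and allow further pulls after the stream ends. With a single-arm memory and error below $1/30$, some instances require $\Omega(\mathbf H_2/\log\log n)$ pulls at one arrival. With any fixed memory of $m\ge2$ arms and error $\delta$, the optimal number of pulls per arrival, in the worst case over instances, is

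$$\frac{\mathbf H_2}{n}\cdot\delta^{-1/\alpha_m},\qquad \alpha_m=\min\left\{\frac{2m-1}{3},\ \frac{m+1}{2}\right\},$$

up to factors that depend only on $m$ or are polylogarithmic in $1/\delta$. In particular, no constant memory achieves the usual logarithmic dependence on $1/\delta$. The lower bounds hold even if $\Delta_{[2]}$ is also given exactly, while the matching algorithm does not use it.

## 1 Introduction

In streaming multi-armed bandits (MABs), $n$ arms arrive one at a time, only a few can be stored, and a discarded arm is lost [1]. The goal is to finish with the arm of highest mean. Write $\Delta_{[i]}$ for the gap between the best and the $i$-th best means. Without a memory limit, roughly $\sum_i\Delta_{[i]}^{-2}$ pulls suffice [9, 10].

Assadi and Wang [2] asked when one pass can match this instance-sensitive bound. They showed that neither a random order nor the knowledge of all gaps is enough by itself. They then gave a single-arm algorithm for the case where the order is random and both $\Delta_{[2]}$ and the instance complexity are known [2, Theorem 5].

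Their algorithm is amortized. Each arrival adds a $1/n$ share of the instance complexity to a budget, and one difficult comparison may then use more than $\Delta_{[2]}^{-2}$ pulls while the stream waits. If arms arrive on their own schedule, the stream does not wait. A difficult comparison then occupies memory for many arrivals, and the best arm may be among them. This paper asks *whether the instance-sensitive budget can be spent evenly, and how the answer depends on the memory.*

### 1.1 Instance-sensitive Rates

Let $h(x)=x^{-2}\ln\ln(16/x)$ and

$$\mathbf H_2:=\sum_{i=2}^n h(\Delta_{[i]}).$$

This is the benchmark of [2], with the constant $16$ inserted so that $h\ge1$ on $(0,1]$.

The *rate* of an algorithm is the maximum number of pulls it may make per arrival. An algorithm of rate $R\cdot\mathbf H_2/n$ has *overhead* $R$. Let $\mathrm{Ov}_m(\delta)$ be the infimum of the overheads that suffice, on all instances, for error at most $\delta$ with a memory of $m$ arms. Here the order is random, and $n$ and $\mathbf H_2$ are given.

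### 1.2 Our Contributions

We first show that a single-arm algorithm cannot avoid bursts.

> **Result 1 (Informal).** *With a single-arm memory, error below $1/30$ requires overhead $\Omega(n/\log\log n)$ on some instances, even in random order with $\Delta_{[2]}$ and $\mathbf H_2$ known exactly.*

Larger memories remove the dependence on $n$, but they leave a polynomial dependence on the confidence.

> **Result 2 (Informal).** *For every fixed $m\ge2$ and sufficiently small $\delta$, error $\delta$ requires overhead $\Omega(\delta^{-1/\alpha_m}/\log\log(1/\delta))$ on some instances, under the same assumptions.*

> **Result 3 (Informal).** *For every fixed $m\ge2$, overhead $O(\delta^{-1/\alpha_m}\log^3(1/\delta))$ suffices in random order, for rewards in $[0,1]$, when $n$ and $\mathbf H_2$ are known.*

Thus the optimal worst-case error at overhead $R$ is $R^{-\alpha_m+o(1)}$, with the following exponents.

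| $m$ | 2 | 3 | 4 | 5 | 6 | 7 | 8 |
|---|---|---|---|---|---|---|---|
| $\alpha_m$ | $1$ | $5/3$ | $7/3$ | $3$ | $7/2$ | $4$ | $9/2$ |

Each additional arm adds $2/3$ to the exponent up to $m=5$, and $1/2$ afterwards. Congestion in the memory does not by itself explain these values. An algorithm that is told the best *mean* achieves exponent $m$ (Remark 5.2). For large $m$, not knowing that number costs about half of the memory.

### 1.3 Related Work

The closest work is [2], whose assumptions we retain. The model comes from [1], and single-pass algorithms for an approximately best arm appear in [3, 4]. Multi-pass bounds are given in [4, 5] for an unknown gap and in [6] for a known gap. The arm trapping problem of [2] is studied further in [7], and sliding windows are studied in [8]. These results concern total sample complexity, passes and memory. We know of no earlier bound on the instance-sensitive number of pulls per arrival.

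We use several standard ideas:

- iterated-logarithm confidence bounds [9, 10];
- change of measure [11];
- recalibration of a threshold at doubling times in a random-order stream [12];
- the view of a finite memory as a queue that rejects arrivals when full [13].

The dilemma of whether to invest in early arms that a later arm may outclass is due to [2].

## 2 Preliminaries

**Problem Definition**

**Problem 1** (Real-time pure exploration). *An instance has $n\ge2$ arms with independent rewards in $[0,1]$ and a unique best arm, whose mean is $p^*$. The arms arrive in uniformly random order, one per step. In each step, an algorithm with rate $b$ and memory $m$ makes at most $b$ pulls on the arriving and stored arms, and then retains at most $m$ of them. After step $n$, it may pull the stored arms further and must output one of them.*

As in [2], statistics and random bits are free. Our lower bounds concern the probability of *discarding* the best arm, so they allow unlimited pulls after step $n$.

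Hidden constants in $O(\cdot)$, $\Omega(\cdot)$ and $\Theta(\cdot)$ may depend on $m$ only. We abbreviate $\alpha_m$ to $\alpha$. For $m\ge2$ we have $m/2\le\alpha\le m-1$.

## 3 The Residence Time Lemma

Fix a scale $\varepsilon\in(0,1/4]$. An arm of *level* $z\in[-1,1]$ is a Bernoulli arm with mean $1/2+\varepsilon z$. Under a rate limit, little can be known about an arm that arrived recently.

**Lemma 3.1.** *Consider two fixed ordered streams whose levels at position $x$ differ by $z_x$. Let $P$ and $Q$ be the laws of the runs on them of an algorithm with rate at most $R/\varepsilon^2$. Every event $E$ determined by the first $t$ steps satisfies*

$$Q(E)\ \ge\ P(E)^2\exp\Big(-6R\sum_{x\le t}(t-x+1)z_x^2\Big).$$

*Proof.* The first $t$ steps are a function of the algorithm's random bits and of the first $\nu_x=\lfloor (t-x+1)R/\varepsilon^2\rfloor$ rewards of each arm $x\le t$. Regard $P$ and $Q$ as laws of these variables. Let $q_x\in[1/4,3/4]$ be the mean of arm $x$ under $Q$. Then

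$$\mathbb E_Q\Big[\Big(\frac{dP}{dQ}\Big)^2\Big]=\prod_{x\le t}\Big(1+\frac{\varepsilon^2z_x^2}{q_x(1-q_x)}\Big)^{\nu_x}\le\exp\Big(6\sum_{x\le t}\nu_x\varepsilon^2z_x^2\Big).$$

By Cauchy–Schwarz, $P(E)^2\le Q(E)\,\mathbb E_Q[(dP/dQ)^2]$. ∎

## 4 Real-time Lower Bounds for Instance-sensitive Exploration

Throughout this section, $\eta=n^{-1/2}$ and $\Delta=\varepsilon\eta$. Note that $h(\Delta)\ge n\,h(\varepsilon)$.

### 4.1 A lower bound for a single-arm memory

**Theorem 1.** *For every $n\ge3$ and $\varepsilon\in(0,1/4]$, there are two Bernoulli instances with $\Delta_{[2]}=\Delta$ and the same value $\mathbf H_2\le2h(\Delta)$ for which the following holds. Every algorithm with memory $1$ and rate at most $1/(100\Delta^2)$ discards the best arm of one of them with probability more than $1/30$.*

Taking $\varepsilon=1/4$ gives Result 1. The idea is that the algorithm has only one step in which to choose between the top two arms. The proof is in Appendix B.1.

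### 4.2 A lower bound for every fixed memory

**Theorem 2.** *For every $m\ge2$ there are $c_m,R_m>0$ with the following property. Let $\varepsilon\in(0,1/4]$, $R\ge R_m$ and $n\ge R^{m+1}$. There is a family of $n$-arm Bernoulli instances, all with $\Delta_{[2]}=\Delta$ and the same value $\mathbf H_2\le(m+5)h(\Delta)$, such that every algorithm with memory $m$ and rate at most $R/\varepsilon^2$ discards the best arm of some member with probability at least $c_mR^{-\alpha_m}$.*

For Result 2, take $\varepsilon=1/4$, $R=(c_m/2\delta)^{1/\alpha}$ and $n=\lceil R^{m+1}\rceil$. Then $\mathbf H_2/n=O(\log\log(1/\delta))$.

To see the idea, suppose that $k$ apparently tied arms arrive in the first $1/R$ fraction of the stream. There are two explanations.

- They are the top $k$ arms and happened to come early. Dropping one then contributes error of order $R^{-k}$.
- They are the first of about $R$ similar arms, all below an unseen best arm. Holding them for another $1/R$ fraction of the stream leaves only $m-k$ slots. If decoys have density $1/R$, the best arm arrives during this period, next to $m-k$ decoys, with probability of order $R^{-(m+1-k)}$.

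Balancing the two gives exponent $(m+1)/2$ for odd $m$. For even $m$, we shorten the holding period. For $m\le4$, it is better to let the tied arms arrive later.

The following parameters cover all cases.

| | $k$ | $g$ | $K$ |
|---|---|---|---|
| $2\le m\le4$ | $3$ | $1$ | $\lceil42R^{(m-2)/3}\rceil$ |
| $m\ge5$ | $\lceil (m+1)/2\rceil$ | $\lceil R^{k-(m+1)/2}\rceil$ | $\lceil R\rceil$ |

Put $d=m+1-k$, $\gamma=R^{-1/2}$ and $\zeta=\sqrt{g/n}$. For large $R$,

$$\max\{2k(k+4),\ 2k+3+g\}\le K\le 2R\le n/R,\qquad g\le R,\qquad d\le m-2. \tag{1}$$

---

**Four hard distributions for real-time MAB**

1. Choose $K$ *special* positions $x_1<\dots<x_K$ uniformly at random. Independently, make every other position a *decoy* of level $-\gamma$ with probability $1/R$, and an arm of level $-1$ otherwise. Call these choices the *layout*. Let $N$ be the number of decoys. The remaining steps are defined when $1\le N\le2n/R$.

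2. Create arms according to one of four types. In the first three types, the best arm is itself special.

   | Type | Best arm | Other special arms |
   |---|---|---|
   | FIRST | level $0$ | $k-2$ of level $-\eta$, and $g$ of level $-\zeta$ |
   | MIDDLE | level $\eta$ | $k-2$ of level $0$, and $g$ of level $-\zeta$ |
   | LAST | level $\zeta$ | $k-2+g$ of level $0$ |
   | DECOY | a uniformly random decoy, raised to level $\gamma$ | $K-k-4$ of level $0$ |

3. Add $k+4$ special *padding* arms. One has gap $\Delta$. The others share a gap in $[\Delta,\varepsilon]$, chosen so that $\mathbf H_2=(k+4)h(\Delta)$.

4. Add special arms of level $-1$ until there are $K$ special arms. Place them in the special positions in uniformly random order.

---

The analysis is in Appendix B.2.

**Remark 4.1.** Both lower bounds use only that $x^2h(x)$ is continuous, positive and non-increasing. They therefore also apply if the algorithm is instead given the confidence-dependent complexity $\mathbf H_2^\delta$ of [2], normalized in the same way.

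## 5 A Matching Real-time Algorithm

**Theorem 3.** *Fix $m\ge2$. There is an algorithm for Problem 1 with memory $m$ that, given $n$, $\delta\in(0,1/2)$ and any $H\ge\mathbf H_2$, finds the best arm with probability at least $1-\delta$. Its rate is*

$$O\Big(\frac Hn\,\delta^{-1/\alpha_m}\ln^3\frac e\delta\Big),$$

*and it makes $O(H\ln(e/\delta))$ pulls after the stream ends.*

**Corollary 5.1.** *For fixed $m\ge2$ and sufficiently small $\delta$,*

$$\Omega\Big(\frac{\delta^{-1/\alpha_m}}{\log\log(1/\delta)}\Big)\le \mathrm{Ov}_m(\delta)\le O\big(\delta^{-1/\alpha_m}\log^3(1/\delta)\big).$$

### 5.1 The Algorithm

For a small constant $c>0$ depending on $m$, and a large absolute constant $C_0$, set

$$\rho=\frac{c\,\delta^{1/\alpha}}{\ln^2(e/\delta)},\qquad q=\Big\lceil\frac{C_0H\ln(e/\delta)}{\rho n}\Big\rceil,\qquad r_\ell=\sqrt{\frac{\ln(8(\ell+1)^2/\delta)}{2^{\ell+1}}}\quad(\ell\ge0).$$

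Every stored arm is pulled $q$ times per step. Its *age* is $1$ in the step of its arrival. Let $\hat p_i(s)$ be the average of the first $s$ rewards of arm $i$. The *score* of the arm at age $a$ is

$$U_i(a)=\min_{\ell:\,2^\ell\le aq}\big(\hat p_i(2^\ell)+r_\ell\big).$$

Scores are non-increasing in the age.

If $n<1/\rho$, the algorithm simply retains the arm with the largest $U_i(1)$. Otherwise it works in phases. For each power of two $T\le n$, *phase $T$* consists of the steps $t\le n$ with $T\le t<2T$. Define

$$u_T=\frac Tn,\qquad L_T=\ln\frac1{u_T\rho^{\alpha}},\qquad \kappa_T=\Big\lceil\frac{\rho T}{L_T}\Big\rceil,\qquad B_T=\kappa_TL_T,$$

and the *patience* parameters

$$s_j(T)=\min\{\rho n,\ Tu_T\rho^{\,j-\alpha}\}\qquad(1\le j\le m-1).$$

Each stored arm is either a *challenger* or a *finalist*. Ties are broken by arrival time.

---

**Main Algorithm: PATIENT-FINALISTS**

Set $\theta_1=-\infty$. In step $t$ of phase $T$:

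1. **Admit.** If $m$ arms are stored, the arrival is *blocked*: discard it without pulling it. Otherwise store it as a challenger.
2. **Pull.** Pull every stored arm $q$ times.
3. **Screen.** For each challenger, let $T'$ be the phase of its arrival. Discard it if its score is at most $\theta_{T'}$. Otherwise, if its age is $\kappa_{T'}$, *promote* it to a finalist.
4. **Evict.** Let $t_0$ be the step of the latest promotion. While there are $j+1\ge2$ finalists and $t-t_0+1>s_j(T)$, discard the finalist with the lowest score.
5. **Recalibrate.** If $t=2T-1<n$, list the scores $U_i(a)$ observed in this phase for which $i$ arrived in this phase and $a\le\kappa_T$. Let $\theta_{2T}$ be the maximum of $\theta_T$ and the $\lceil7B_T\rceil$-th largest entry. A missing entry counts as $-\infty$.

After step $n$, pull each stored arm $q\lfloor\rho n\rfloor$ more times and output the one with the highest score.

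---

The thresholds stay below $p^*$ while keeping challengers rare and promotions few. The patience $s_j(T)$ is long enough that $j$ suboptimal finalists are unlikely to keep scores of at least $p^*$ throughout it. It is also short enough that the memory is seldom full. These two requirements can be met together at the exponent $\alpha_m$. The analysis is in Appendix C.

**Remark 5.2** (Known best mean). Suppose $p^*$ is also given. Make no promotions, and discard a stored arm when its score falls below $p^*$. Under the event of Lemma C.1, the best arm is lost only if it is blocked by $m$ arms whose scores are still at least $p^*$. By Proposition A.2, this has probability at most $n(\rho n)^m(2/n)^{m+1}=O(\rho^m)$. Choosing $\rho=c\,\delta^{1/m}$ gives overhead $O(\delta^{-1/m}\ln(e/\delta))$.

**Remark 5.3** (Streams that can be paused). For $m=2$, the algorithm can be simulated in the model of [2] with one stored arm and the arriving arm. After an admission fills both slots, simulate the following steps immediately, until a slot is freed or the output is known. Then skip the arrivals that would have been blocked. For constant $\delta$, this uses $O(\mathbf H_2)$ pulls in total, with no additive term. So the obstacle in Theorem 1 is entirely due to the rate limit.

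## 6 Discussion and Conclusion

A random order and a known instance complexity give an instance-sensitive total number of pulls with one stored arm. To spread those pulls evenly, at a small constant error, a second arm is necessary and sufficient. For every fixed memory $m\ge2$, the worst-case error then decays polynomially in the overhead, with exponent exactly $\alpha_m$.

Three questions remain open. Our bounds differ by a polylogarithmic factor in $1/\delta$. Our constants depend on $m$, so we do not determine the trade-off when the memory grows with $1/\delta$. Finally, our hard instances share $\Delta_{[2]}$ and $\mathbf H_2$ but not their full lists of gaps, and knowing the full list might improve the exponent.

## A Technical Preliminaries

Hoeffding's inequality [14] states that an average of $s$ independent $[0,1]$ variables exceeds its mean by at least $r$ with probability at most $e^{-2sr^2}$. The same bound holds for the lower tail. We also use the Chernoff bounds below, which hold without replacement by [14, Theorem 4].

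**Proposition A.1.** *Let $X$ be the sum of a fixed-size uniform sample, drawn without replacement from numbers in $[0,\kappa]$. Then*

$$\Pr(X\ge y)\le2^{-y/\kappa}\quad\text{for }y\ge6\,\mathbb EX,\qquad\Pr(X\le\mathbb EX/2)\le e^{-\mathbb EX/(8\kappa)}.$$

The next fact is immediate from counting permutations.

**Proposition A.2.** *In a uniformly random order, $r\le n/2$ prescribed distinct arms occupy prescribed positions with probability at most $(2/n)^r$.*

## B Missing Proofs of Section 4

### B.1 Proof of Theorem 1

Both instances have $n-3$ arms of level $-1$ and three special arms.

- In $I_0$, the special arms have levels $0$, $-\eta$ and $-1$.
- In $I_1$, the first two have levels $0$ and $\eta$, and the third has a gap $v\in[\Delta,\varepsilon]$.

Both instances have $\Delta_{[2]}=\Delta$, and

$$\mathbf H_2(I_0)=h(\Delta)+(n-2)h(\varepsilon)\le2h(\Delta),\qquad \mathbf H_2(I_1)=h(\Delta)+h(v)+(n-3)h(\varepsilon+\Delta).$$

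The second expression is at most the first when $v=\varepsilon$, and at least the first when $v=\Delta$. Choose $v$ so that they are equal.

Condition on the set $x_1<x_2<x_3$ of special positions. Consider a reference stream with level $0$ at $x_1$ and $x_2$, and level $-1$ elsewhere. Let $P_j$ be the probability that the arm at $x_j$ has been discarded by the end of step $x_2$. The memory holds one arm, so $P_1+P_2\ge1$.

In either instance, the special arms arrive in the order listed above with probability $1/6$. The best arm is then at $x_1$ in $I_0$ and at $x_2$ in $I_1$. In both cases, the first $x_2$ levels differ from the reference only at $x_2$, by $\eta$. By Lemma 3.1 with $R=n/100$, the two probabilities of discarding the best arm sum to at least

$$\tfrac16(P_1^2+P_2^2)e^{-0.06}\ge\tfrac1{12}e^{-0.06}>\tfrac1{15}.$$

Averaging over the special positions proves the theorem. ∎

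### B.2 Proof of Theorem 2

The family has one instance for each type and each integer $N\in[1,2n/R]$. Given the type and $N$, the generated stream is a uniformly random ordering of that instance.

**Claim B.1.** *The padding in step 3 exists, and every instance has $\Delta_{[2]}=\Delta$.*

*Proof.* The best level is nonnegative, and every suboptimal non-padding arm has gap at least $\Delta$. Sum $\varepsilon^2/\mathrm{gap}^2$ over these arms:

- Arms of level $-1$ contribute at most $n$.
- Decoys contribute at most $NR\le2n$.
- The remaining arms contribute at most $(k-1)n$ in the first three types, and at most $KR\le n$ in type DECOY.

Hence the non-padding arms contribute at most $(k+2)h(\Delta)$ to $\mathbf H_2$.

If the shared padding gap is $\Delta$, then $\mathbf H_2\ge(k+4)h(\Delta)$. If it is $\varepsilon$, then

$$\mathbf H_2\le(k+3)h(\Delta)+(k+3)h(\varepsilon)\le(k+4)h(\Delta).$$

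By continuity, some intermediate gap gives equality. All padding gaps are at least $\Delta$, and one equals $\Delta$. ∎

Since $k\le m+1$, the common value of $\mathbf H_2$ is at most $(m+5)h(\Delta)$.

Let $W=\lfloor n/(gR)\rfloor$ and $t^*=x_k+W$. A *run* is a sequence of $d$ consecutive decoys. Call a layout *critical* if:

1. $x_k-x_2\le n/R$ and $x_{k+1}-x_k>n/R$;
2. $1\le N\le2n/R$;
3. either $d=0$, or the interval $(x_k,t^*]$ contains at least $WR^{-d}/(4d)$ disjoint runs.

**Claim B.2.** *The layout is critical with probability $\Omega((K/R)^{k-2})$.*

*Proof.* Put $x_0=0$ and $w=\lfloor n/(kR)\rfloor$. The spacings $D_j=x_j-x_{j-1}$, for $1\le j\le K$, are exchangeable. So condition 1 has probability at least

$$\Pr(D_1,\dots,D_{k-2}\le w,\ D_{k-1}>n/R).$$

This event holds if the first $k-2$ spacings are at most $w$ and all remaining special positions exceed $2n/R$. By (1), its probability is at least

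$$w^{k-2}\,\frac{\binom{n-\lfloor2n/R\rfloor}{K-k+2}}{\binom nK}\ \ge\ w^{k-2}\Big(1-\frac3R\Big)^{K}\Big(\frac K{2n}\Big)^{k-2}=\Omega\big((K/R)^{k-2}\big).$$

Now fix special positions satisfying condition 1. Then $N$ is binomial with parameters $n-K$ and $1/R$.

The interval $(x_k,t^*]$ contains no special position. If $d\ge1$, take $\lfloor W/d\rfloor$ disjoint blocks of length $d$ in it. Each block is independently a run with probability $R^{-d}$. The expected number of such runs is at least $WR^{-d}/(2d)$, which is $\Omega(R)$ by (1) and $n\ge R^{m+1}$.

By Chebyshev's inequality, conditions 2 and 3 hold together with probability at least $1/2$ for large $R$. ∎

**Claim B.3.** *For every critical layout, there is a type in which the best arm is discarded with conditional probability $\Omega(\min\{gK^{-k},\ g^{-1}R^{-d}\})$.*

*Proof.* Consider the reference stream with this layout and with level $0$ at all special positions. The special positions up to $t^*$ are exactly $x_1,\dots,x_k$.

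*Case 1: with probability at least $1/2$, one of these $k$ arms is discarded by the end of step $t^*$.* Then, for some $j$, the arm at $x_j$ is discarded by that time with probability at least $1/(2k)$. Choose a type and levels at $(x_1,\dots,x_k)$ as follows:

- If $j=1$, take FIRST with levels $(0,-\eta,\dots,-\eta,-\zeta)$.
- If $1<j<k$, take MIDDLE with $\eta$ at $x_j$, $-\zeta$ at $x_k$, and $0$ at the other positions.
- If $j=k$, take LAST with levels $(0,\dots,0,\zeta)$.

In each case the best arm is at $x_j$. Step 4 of the distribution produces these levels with probability at least $gK^{-k}$.

Up to step $t^*$, this stream differs from the reference only at $x_2,\dots,x_{k-1}$, by at most $\eta$ each, and at $x_k$, by $\zeta$. Therefore

$$R\sum_{x\le t^*}(t^*-x+1)z_x^2\ \le\ R\Big((k-2)\cdot\frac{3n}R\cdot\frac1n+\frac{2n}{gR}\cdot\frac gn\Big)\le3k.$$

By Lemma 3.1, the best arm is discarded with probability $\Omega(1)$ given these levels. The total probability is $\Omega(gK^{-k})$.

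*Case 2: with probability more than $1/2$, all $k$ arms are still stored at the end of step $t^*$.* Then $k\le m$, so $d\ge1$.

Take one of the disjoint runs from condition 3, ending at step $t$. Since $k+d=m+1$, with probability more than $1/2$ some decoy of this run has been discarded by the end of step $t$. So one particular decoy of the run is discarded by then with probability at least $1/(2d)$.

In type DECOY, consider the event that this decoy is raised and that $x_1,\dots,x_k$ receive no padding arm. Its probability is at least

$$\frac1N\Big(1-\frac{k(k+4)}K\Big)\ge\frac1{2N}.$$

On this event, the first $t$ levels differ from the reference only at that decoy, by $2\gamma$. Since $Rd(2\gamma)^2=4d$, Lemma 3.1 shows that the best arm is then discarded with probability $\Omega(1)$.

These events are disjoint for different runs. Summing over the runs gives probability $\Omega(WR^{-d}/N)=\Omega(g^{-1}R^{-d})$. ∎

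Sum the probabilities of discarding the best arm over the four types, and average over the layout. By Claims B.2 and B.3, some member of the family has its best arm discarded with probability

$$\Omega\Big((K/R)^{k-2}\min\{gK^{-k},\ g^{-1}R^{-d}\}\Big).$$

If $m\le4$, both terms in the minimum are $\Theta(R^{-(m-2)})$, and $K/R=\Theta(R^{(m-5)/3})$. The product is $\Theta(R^{-(2m-1)/3})$.

If $m\ge5$, both terms are $\Theta(R^{-(m+1)/2})$, and $K/R=\Theta(1)$.

In both cases the bound is $\Omega(R^{-\alpha})$. ∎

## C Missing Analysis of the Algorithm

### C.1 A High-level Overview of the Analysis

We first fix all rewards, so that only the order is random. The best arm can then be lost by screening, eviction or blocking. Lemmas C.2, C.3 and C.5 treat these in turn.

The thresholds depend on the order, which complicates the last step. We therefore bound them from below by thresholds that depend only on the rewards. This reduces the blocking probability to counting placements of at most $m$ arms.

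### C.2 The Formal Analysis

The algorithm stores at most $m$ arms and has rate at most $mq$. It makes at most $mq\rho n$ pulls after the stream. Since $H\ge n-1$, rounding $q$ up costs only a constant factor. These are the resource bounds of Theorem 3.

Write $\Lambda=\ln(1/\rho)$. As $\rho\le c$, we may assume that $\rho$ is sufficiently small in terms of $m$.

Draw an infinite reward sequence for every arm in advance, independently of the order. This defines $U_i(a)$ at all ages. For a suboptimal arm $i$, let

$$\tau_i=\#\{a\ge1:U_i(a)\ge p^*\}.$$

**Lemma C.1.** *For any $\rho>0$, with $q$ as defined in Section 5.1, the following holds with probability at least $1-\delta/2$: every score of the best arm is at least $p^*$, and $\sum_i\tau_i\le\rho n$, where the sum is over suboptimal arms.*

*Proof.* By Hoeffding's inequality, the first statement fails with probability at most $\sum_{\ell\ge0}\delta/(8(\ell+1)^2)\le\delta/4$.

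Let arm $i$ have gap $\Delta_i>0$, and put $A_i=C_1h(\Delta_i)\ln(e/\delta)$. For a sufficiently large absolute constant $C_1\ge2$, we have $r_\ell\le\Delta_i/2$ whenever $2^\ell\ge A_i$.

Let $V_i$ be the least $2^\ell$ such that $\hat p_i(2^\ell)+r_\ell<p^*$. Then $\tau_i\le V_i/q$. For $z\ge1$, apply Hoeffding's inequality at the least power of two that is at least $zA_i$. This gives

$$\Pr(V_i>2zA_i)\le e^{-zA_i\Delta_i^2/2}\le(\delta/e)^z.$$

Integrating over $z$ gives $\mathbb E(V_i-2A_i)_+\le\delta A_i$. By Markov's inequality, with probability at least $1-\delta/4$,

$$\sum_iV_i\le6\sum_iA_i\le6C_1H\ln(e/\delta).$$

It suffices to take $C_0=6C_1$. ∎

From now on, fix rewards satisfying Lemma C.1. All remaining probabilities are over the order.

If $n<1/\rho$, then every $\tau_i$ is zero and the algorithm is correct. So assume $n\ge1/\rho$. If the best arm survives step $n$, it is output, because the final pulls bring every stored arm to an age greater than $\rho n$.

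The definitions give the following inequalities, whenever the phases involved exist:

$$\begin{gathered}1\le L_{2T}\le L_T\le2L_{2T},\qquad \kappa_T\le\kappa_{2T}\le4\kappa_T,\qquad \kappa_T-1\le\rho T,\\ B_T\ge\max\{\rho T,\kappa_T\},\qquad B_T\le2\rho T\ \text{ if }\kappa_T\ge2.\end{gathered}\tag{2}$$

Since $\kappa_T$ is non-decreasing, each step has at most one promotion.

**Thresholds that do not depend on the order.** Set $\phi_1=-\infty$. Let $\phi_{2T}$ be the $\lceil64B_T/u_T\rceil$-th largest of the $n\kappa_T$ scores $U_i(a)$ with $a\le\kappa_T$, or $-\infty$ if there are too few. Define

$$w_i(T)=\#\{a\le\kappa_T:U_i(a)>\phi_T\}.$$

We claim that

$$\sum_iw_i(T)\le1024\,B_T/u_T. \tag{3}$$

For $T=1$, the sum is $n=1/u_1$. For phase $2T$, at most $64B_T/u_T$ scores of age at most $\kappa_T$ exceed $\phi_{2T}$. Scores are non-increasing, so extending the ages to $\kappa_{2T}\le4\kappa_T$ multiplies each arm's count by at most $4$. Finally, $B_T/u_T\le4B_{2T}/u_{2T}$ by (2). This proves (3).

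Suppose that $\theta_T\ge\phi_T$ and that arm $i$ arrives in phase $T$. The screening rule gives two facts.

- **(F1)** If $i$ ends a step as a challenger of age $a$, then $a\le w_i(T)$ and $a<\kappa_T$. In particular, $\kappa_T\ge2$.
- **(F2)** If $i$ is promoted, then $w_i(T)=\kappa_T$.

**Lemma C.2** (Calibration). *With probability at least $1-3\rho^\alpha$, we have $\phi_T\le\theta_T<p^*$ in every phase.*

*Proof.* List the admitted arms in order of arrival, followed by the blocked arms in order of arrival. Call this list $y_1,\dots,y_n$. Whether an arrival is blocked depends only on the previously admitted arms. So the stream can be reconstructed from the list by simulating the algorithm. The map from streams to lists is therefore a bijection, and the list is a uniformly random permutation.

For every phase $T$ other than the last, consider three events.

- **(E1)** The sum of $\min\{\tau_i,\kappa_T\}$ over suboptimal arms arriving in phase $T$ is less than $6B_T$.
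- **(E2)** The sum of $w_i(T)$ over arms arriving in phase $T$ is at most $6144B_T$.
- **(E3)** If $\phi_{2T}>-\infty$, the arms $y_j$ with $T\le j<5T/4$ have, in total, at least $8B_T$ scores that are at least $\phi_{2T}$ and have age at most $\kappa_T$.

Each quantity is the sum of a sample without replacement from numbers in $[0,\kappa_T]$. Their means are, respectively, at most $\rho T\le B_T$, at most $1024B_T$, and at least $16B_T$. By Proposition A.1, each event fails with probability at most $e^{-L_T}=u_T\rho^\alpha$. The values $u_T$ for these phases sum to at most $1$. So all the events hold with probability at least $1-3\rho^\alpha$.

Assume that they hold. We use induction on the phase, starting from $\phi_1=\theta_1=-\infty$. Suppose the conclusion holds through a phase $T$ that is not the last.

*Upper bound on $\theta_{2T}$.* By (E1), fewer than $6B_T+\kappa_T\le7B_T$ entries of the recalibration list are at least $p^*$. Hence $\theta_{2T}<p^*$.

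*Few arrivals are blocked.* A step that ends with a full memory ends either with a challenger or with $m$ finalists. By (F1), (E2) and (2), only $O(\rho T)$ steps before $2T$ end with a challenger.

Now consider a step of phase $T'\le T$ that ends with $m$ finalists, and write $u=u_{T'}$. By the eviction rule, it lies among the first $s_{m-1}(T')$ steps counted from the latest promotion. Since $\alpha\le m-1$,

$$s_{m-1}(T')\le T'\min\{\rho/u,\ u\}\le T'\rho^{1/4}u^{1/2}.$$

The promoted arm therefore arrived no earlier than step $(1-\rho^{1/4}-\rho)T'\ge T'/2$. By (F2) and (E2), only $O(L_{T'})$ arms from phases $T'/2$ and $T'$ are promoted. Also $L_{T'}u^{1/2}=O(\Lambda)$. So phase $T'$ has $O(\rho^{1/4}\Lambda T')$ steps that end with $m$ finalists.

Summing over $T'\le T$, at most $O(\rho^{1/4}\Lambda T)\le T/4$ arrivals before step $2T$ are blocked.

*Lower bound on $\theta_{2T}$.* It follows that every $y_j$ with $T\le j<5T/4$ is admitted at a step in $[T,3T/2)$. Unless it is screened out, it reaches age $\kappa_T$ within phase $T$.

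If $\theta_T\ge\phi_{2T}$, there is nothing to prove. Otherwise, every score counted in (E3) exceeds $\theta_T$, and so do all earlier scores of the same arm. Challengers are never evicted, so all these scores are observed and listed. There are at least $8B_T\ge\lceil7B_T\rceil$ of them. Hence $\theta_{2T}\ge\phi_{2T}$. ∎

Let $\mathcal G$ be the event that the conclusion of Lemma C.2 holds. On $\mathcal G$, the best arm is never screened out.

Call phase $T$ *late* if $u_T\ge\rho^\alpha$. There are $O(\Lambda)$ late phases, and each has $L_T=O(\Lambda)$. The other phases contain at most $2\rho^\alpha n$ steps in total.

**Lemma C.3** (Eviction). *The best arm is evicted with probability $O(\Lambda\rho^\alpha)$.*

*Proof.* The best arm arrives before the late phases with probability at most $2\rho^\alpha$. So it suffices to fix a late phase $T$ and $1\le j\le m-1$, and to bound by $O(\rho^\alpha)$ the probability that it is evicted in phase $T$ from among $j+1$ finalists.

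Call a suboptimal arm $i$ at position $x$ *live* in steps $x,\dots,x+\tau_i-1$, whether or not it is stored.

Suppose the eviction occurs at step $t$. The other $j$ finalists then have scores at least $p^*$, and all of them arrived by step $t_0$. They are therefore live throughout steps $t_0,\dots,t$, which number more than $s_j(T)$. This is impossible if $s_j(T)=\rho n$. So assume $s_j(T)=Tu_T\rho^{j-\alpha}$.

If the best arm arrives before step $2T$, let $Y$ be the number of steps before $2T$ with at least $j$ live arms. Otherwise let $Y=0$. There are at most $2T$ choices for the step and at most $2T$ for the position of the best arm. For a fixed step, at most $\sum_i\tau_i\le\rho n$ pairs of an arm and a position make that arm live. By Proposition A.2,

$$\mathbb EY\le(2T)^2(\rho n)^j(2/n)^{j+1}=O(Tu_T\rho^j).$$

The eviction implies $Y>s_j(T)$. By Markov's inequality, this has probability $O(\rho^\alpha)$. ∎

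The next claim is where the two branches of $\alpha_m$ arise.

**Claim C.4.** *Let $0<u\le1$ and $\sigma_i=\min\{1,\ \rho/u,\ u\rho^{i-\alpha}\}$. For every $0\le j\le m-1$,*

$$u\,\rho^{m-1-j}\prod_{i=1}^j\sigma_i\le\rho^\alpha.$$

*Proof.* For $j=0$ use $u\le1$, and for $j=1$ use $\sigma_1\le\rho/u$. In both cases the left side is at most $\rho^{m-1}\le\rho^\alpha$.

For $j=2$, use $\sigma_1\le\rho/u$ and

$$\sigma_2\le\sqrt{(\rho/u)\cdot u\rho^{2-\alpha}}=\rho^{(3-\alpha)/2}.$$

The left side is at most $\rho^{m-2+(3-\alpha)/2}$. This is at most $\rho^\alpha$ because $\alpha\le(2m-1)/3$.

For $j\ge3$, use $\sigma_1,\sigma_2\le\rho/u$ and $\sigma_j\le u\rho^{j-\alpha}$, and bound the other factors by $1$. The left side is at most $\rho^{m+1-\alpha}$. This is at most $\rho^\alpha$ because $\alpha\le(m+1)/2$. ∎

**Lemma C.5** (Blocking). *The probability that $\mathcal G$ holds and the best arm is blocked is $O(\Lambda^m\rho^\alpha)$.*

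*Proof.* We sum, over $t$, the probability that $\mathcal G$ holds, step $t$ ends with a full memory, and the best arm is at position $t+1$. Steps $t$ outside the late phases contribute at most $2\rho^\alpha$.

Fix $t$ in a late phase $T$, and write $s_i=s_i(T)$. Suppose that step $t$ ends with a full memory containing $f$ finalists, and let $j=\max\{f-1,0\}$. Then at least $m-1-j$ challengers are stored.

Let $t_1<\dots<t_j$ be the steps of the last $j$ promotions, and put $t_{j+1}=t+1$. For each $i\le j$, exactly $j-i$ promotions occur in steps $t_{i+1},\dots,t$. So step $t_{i+1}-1$ ends with at least $i+1$ finalists, and its latest promotion is at $t_i$. Patience is non-increasing in its index and non-decreasing in the phase. The eviction rule therefore gives

$$1\le t_{i+1}-t_i\le s_i\qquad(1\le i\le j). \tag{4}$$

Let $J=\{i\le j:s_i\le T/(8m)\}$, which is a final segment of $\{1,\dots,j\}$. By (4), there are at most $\prod_{i\in J}s_i$ choices for $(t_i)_{i\in J}$, and each of these steps is at least $7T/8$. By (2), the arms promoted at these steps arrived in phase $T/2$ or $T$. So did the current challengers.

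We now count the possible pairs of an arm and its position on $\mathcal G$. These sets of possibilities do not depend on the order.

- A challenger at the end of step $t$ has $O(\rho n)$ possibilities, by (F1), (2) and (3).
- An arm promoted at a specified step has $O(\Lambda n/T)$ possibilities. Its arrival phase $T'\in\{T/2,T\}$ determines its position, and (F2) and (3) leave at most $1024L_{T'}/u_{T'}$ arms.

The $m-1-j$ challengers, the $|J|$ promoted arms and the best arm are all distinct. By Proposition A.2, the probability for these values of $t$ and $j$ is

$$O\Big(\frac1n\,\rho^{m-1-j}\prod_{i\in J}\frac{\Lambda s_i}T\Big)=O\Big(\frac{\Lambda^{m-1}}n\,\rho^{m-1-j}\prod_{i=1}^j\min\Big\{1,\frac{s_i}T\Big\}\Big).$$

Here we used that $s_i/T>1/(8m)$ for $i\notin J$.

The factors in the last product are the $\sigma_i$ of Claim C.4 with $u=u_T$. Sum over $j$ and over the at most $T$ steps of the phase. By that claim, the total is $O(\Lambda^{m-1}\rho^\alpha)$. There are $O(\Lambda)$ late phases, which proves the lemma. ∎

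**Proof of Theorem 3.** By Lemmas C.1, C.2, C.3 and C.5, the error is at most $\delta/2+O(\Lambda^m\rho^\alpha)$. We have $m\le2\alpha$ and $\Lambda\le(3+\ln(1/c))\ln(e/\delta)$. Hence

$$\Lambda^m\rho^\alpha\le(\Lambda^2\rho)^\alpha\le\big(c\,(3+\ln(1/c))^2\big)^\alpha\,\delta.$$

For sufficiently small $c$, depending only on $m$, the total error is at most $\delta$. ∎
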